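\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\I{\mathcal{I}}
\def\Eff{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{The price of nuisance parameters in batch mode active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ units of a pool can be labeled and that only $q$ of the $k$ parameters of a model are of interest. The remaining $s=k-q$ nuisance parameters destroy the submodularity of the D-criterion. We study what polynomial time algorithms can guarantee when the prior information is positive definite and the information matrices of the units are known, of rank at most $r$, and otherwise arbitrary. $(i)$ For $s<n$, one can obtain a fraction $0.21(1-s/n)$ of the optimal information gain, and a fraction tending to $1-1/e$ as $s/n\to0$. Exceeding $\max(1-s/n,0)$ by a constant is NP-hard. $(ii)$ Under the D-criterion, about $s+n\log r$ labels are necessary and sufficient to do as well as the best batch of size $n$. $(iii)$ Under the $\Phi_p$ criterion with rational $p>0$ or $p=\infty$, about $k$ labels suffice to come arbitrarily close to that batch. About $k$ are necessary for any constant efficiency, even without nuisance parameters. Here ``about'' allows a relative error that vanishes as the ratio of the stated number to $n$ grows. Necessity refers to the worst case and assumes P$\,\neq\,$NP.
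\end{abstract}

\section{Introduction}

When responses are expensive, a batch of units has to be chosen for labeling from the covariates alone. Often only a part of the model matters. One may want the slopes of an ordinal regression but not its thresholds, or a signal but not the common factors in the noise. Zheng, Tian and Wang (2023) asked for a selection algorithm that serves any model, any function of the parameters and any $\Phi_p$ criterion. They solve a continuous relaxation and keep the $n$ heaviest units. This works very well in their experiments, where $n$ is far larger than the number of parameters. However, a single nuisance parameter can defeat both this rule and sequential selection, as Section \ref{sec:example} shows. Our aim is to find out what can be guaranteed at this level of generality.

To state the problem, let unit $i\in\{1,\dots,N\}$ have a $k\times k$ information matrix $M_i\succeq0$ of rank at most $r$, evaluated at a working value of the parameter $\theta$. Let $M_0\succ0$ be the information from a prior or a first stage sample. A batch is a subset $S$ of the pool, so no unit is used twice. For a target $g(\theta)\in\R^q$ whose Jacobian $\dot g$ has rank $q$, put
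\[
M(S)=M_0+\sum_{i\in S}M_i,\qquad \Sigma_g(S)=\dot g\,M(S)^{-1}\dot g^T,\qquad s=k-q .
\]
The criteria of Kiefer (1974) are $\Phi_p(\Sigma)=(q^{-1}\tr\Sigma^p)^{1/p}$, with the D-criterion $\Phi_0(\Sigma)=|\Sigma|^{1/q}$ and the E-criterion $\Phi_\infty(\Sigma)=\lambda_{\max}(\Sigma)$ as limits. Let $S^*$ minimize the criterion at hand among batches of size $n$. We measure a batch by its information gain and its efficiency,
\[
\I(S)=\log\frac{|\Sigma_g(\emptyset)|}{|\Sigma_g(S)|},\qquad
\Eff_p(S)=\frac{\Phi_p(\Sigma_g(S^*))}{\Phi_p(\Sigma_g(S))}.
\]
In a Gaussian linear model, $\I(S)$ is twice the mutual information between the labels and the target. The efficiency is not adjusted for size, so $\Eff_p(S)\ge1$ means that $S$ is as good as the best batch of size $n$. All input matrices are rational, all algorithms are deterministic, and logarithms are natural.

Since $S^*$ is NP-hard to find, two questions arise. How much of $\I(S^*)$ can be obtained in polynomial time with the same $n$ labels? How many labels does a polynomial time algorithm need in order to catch up with $S^*$? Section \ref{sec:lit} reviews earlier work and summarizes our answers. Sections \ref{sec:lev} and \ref{sec:phi} give algorithms for the two questions. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:example} gives examples.

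\section{Literature review}\label{sec:lit}

One line of work rounds a continuous design. Zheng, Tian and Wang (2023) and Yang et al.\ (2026) allow general $M_i$, $g$ and $p$, and bound the efficiency of a batch after it has been found. Guarantees in advance are known mainly for rank one matrices. Allen-Zhu et al.\ (2021) reach efficiency $1-\epsilon$ for many criteria when $n$ is at least of order $k/\epsilon^2$. Sharper results for particular criteria are due to Nikolov, Singh and Tantipongpipat (2019), Madan et al.\ (2019), Lau and Zhou (2022b), and Lau, Wang and Zhou (2025). Lau and Zhou (2022a) dominate a continuous design in the Loewner order with $O(n+k)$ units. Derezi\'nski, Liang and Mahoney (2020) replace $k$ by an effective dimension. In all these results the budget must grow with the dimension, actual or effective, of the whole model.

A second line uses submodularity. When $s=0$, greedy selection obtains a fraction $1-1/e$ of the information gain (Nemhauser, Wolsey and Fisher, 1978); see Sagnol (2013) for related criteria. It reaches a prescribed determinant with a budget inflated by the logarithm of a data dependent ratio (Wolsey, 1982; Tzoumas, Jadbabaie and Pappas, 2016). For the related nonmetric median problem, Young (2025) matches the optimal cost with an inflation within a factor two of the bound for set cover. For objectives that are not submodular, one can bound a submodularity ratio (Das and Kempe, 2011; Chamon and Ribeiro, 2017; Jagalur-Mohan and Marzouk, 2021). These bounds depend on the conditioning or the signal to noise ratio and can be arbitrarily weak. We know of no earlier guarantee for $0<s<n\ll k$ that is free of such quantities.

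On the negative side, sparse solutions of linear systems are hard to approximate (Arora et al., 1997; Amaldi and Kann, 1998). This already indicates trouble when $s$ is unrestricted, but it does not say how many nuisance parameters can be tolerated. Bansal and Xu (2026) separate the A and E criteria from the D-criterion under partition constraints.

Our results make no assumption on conditioning. Assuming P$\,\neq\,$NP for the lower bounds, they can be summarized as follows. $(i)$ With equal budgets and $s/n<1$ fixed, the best approximation ratio for $\I$ is of order $1-s/n$. There is no constant ratio once $s\ge n$. $(ii)$ The budget needed to match $S^*$ under the D-criterion is $s+n\log r$ to first order. Thus each nuisance parameter costs one label, however many parameters are of interest. $(iii)$ For rational $p>0$ and $p=\infty$, the budget needed for any fixed efficiency below one is $k$ to first order. Every parameter is then charged as if it were a nuisance. Corollary \ref{cor} gives the precise statement.

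\section{The nuisance leverage point of view}\label{sec:lev}

After a linear change of parameters, the target consists of the first $q$ coordinates. Partition $M=M(S)$ accordingly and write
\[
C(S)=\Sigma_g(S)^{-1}=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad V=(I_q,\,-M_{12}M_{22}^{-1}).
\]
We use the standard facts that $C(S)=VM(S)V^T$, that the first $q$ rows of $M^{-1}$ form $C(S)^{-1}V$, and that
\begin{equation}\label{eq:schur}
M^{-1}=V^TC(S)^{-1}V+\diag(0,M_{22}^{-1}),\qquad C(S')\preceq VM(S')V^T
\end{equation}
for every batch $S'$. Define
\[
F(S)=\log|M(S)|,\qquad F_2(S)=\log|M_{22}(S)|,\qquad f(S)=\log|C(S)|.
\]
Then $f=F-F_2$ and $\I(S)=f(S)-f(\emptyset)$. All three functions are increasing. The function $F$ is submodular, but $f$ need not be. Let $S^*$ be D-optimal and put $\Delta(S)=f(S^*)-f(S)$. Since the input is rational, we can compute a number $B\ge1$, polynomial in the input length, such that $|F|,|F_2|\le B$ and distinct values of $f$ differ by at least $e^{-B}$.

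For the analysis, write $M_i=X_iX_i^T$ and let $Z_i$ consist of the last $s$ rows of $X_i$. By (\ref{eq:schur}), the leverage matrix $X_i^TM^{-1}X_i$ is the sum of
\[
P_i(S)=X_i^TV^TC(S)^{-1}VX_i\qquad\text{and}\qquad Q_i(S)=Z_i^TM_{22}^{-1}Z_i .
\]
Up to scale, $\tr P_i$ is the generalized leverage used by Zheng, Tian and Wang (2023). We call $Q_i$ the \emph{nuisance leverage}. It satisfies
\begin{equation}\label{eq:df}
\sum_{j\in S}\tr Q_j(S)=s-\tr\{M_{22}(S)^{-1}M_{22}(\emptyset)\}\le s .
\end{equation}
The next lemma shows that $P_i$ bounds what a unit can contribute jointly with others, while $Q_i$ can hide this contribution from a sequential search. We write $S+i$ and $S-j$ for adding and deleting a unit.

\begin{lemma}\label{lem:lev}
Evaluate $P_i$ and $Q_i$ at $S$. For every batch $S'$,
\begin{align}
f(S')-f(S)&\le\sum_{i\in S'\setminus S}\log|I+P_i|,\label{eq:up1}\\
f(S')-f(S)&\le\sum_{i\in S'\setminus S}\tr P_i-\sum_{j\in S\setminus S'}\tr P_j .\label{eq:up2}
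\end{align}
If $i\notin S$ and $|I+Q_i|\le1+\ell$, then
\begin{equation}\label{eq:gain}
f(S+i)-f(S)\ge\max\Big\{\frac{\log|I+P_i|}{1+\ell},\ \log|I+P_i|-\log(1+\ell)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:schur}), $f(S')\le\log|C(S)+V\{M(S')-M(S)\}V^T|$. Concavity of the log determinant gives (\ref{eq:up2}). Dropping the negative terms of $M(S')-M(S)$ and using submodularity of the log determinant gives (\ref{eq:up1}). Next,
\[
f(S+i)-f(S)=\log\frac{|I+Q_i+P_i|}{|I+Q_i|}=\log|I+P_i^{1/2}(I+Q_i)^{-1}P_i^{1/2}|.
\]
The first expression gives the second bound in (\ref{eq:gain}). Since $Q_i\preceq\ell I$, the last expression is at least $\log|I+P_i/(1+\ell)|\ge(1+\ell)^{-1}\log|I+P_i|$.
\end{proof}

This suggests spending the first labels on the parameters we do \emph{not} want, so that all remaining nuisance leverages become small. We call such a batch an \emph{anchor}. Its construction adapts the exchange argument for D-optimal designs and volumetric spanners (Madan et al., 2019; Bhaskara, Mahabadi and Vakilian, 2023).

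\begin{lemma}\label{lem:anchor}
Let $s\ge1$, let $h\ge1$ be an integer and put $\ell=s/h$. One can find in polynomial time a batch $H$ with $|H|\le s+h$ such that $|I+Q_i(S)|\le1+\ell$ for all $S\supseteq H$ and $i\notin S$.
\end{lemma}

\begin{proof}
If $N\le s+h$, take the whole pool. Otherwise start from any $H$ of size $s+h$. Suppose that $|I+Q_i(H)|>1+\ell$ for some $i\notin H$. By (\ref{eq:df}), some $j\in H+i$ has $\tr Q_j(H+i)\le s/(s+h+1)$. Deleting $j$ from $H+i$ multiplies $|M_{22}|$ by $|I-Q_j(H+i)|\ge1-\tr Q_j(H+i)$. Hence replacing $H$ by $H+i-j$ multiplies $|M_{22}|$ by more than
\[
\frac{s+h}{h}\cdot\frac{h+1}{s+h+1}=1+\frac{s}{h(s+h+1)}\ge1+N^{-2}.
\]
The process therefore ends after $O(N^2B)$ exchanges. Finally, $Q_i(S)\preceq Q_i(H)$ for $S\supseteq H$.
\end{proof}

When $s=0$ we take $H=\emptyset$ and $h=\ell=0$. An anchor with $\ell$ bounded uses many more than $s$ labels, which may exceed the budget. We shall therefore overspend and then delete units. The next lemma shows that deletion can preserve the information \emph{per label in excess of $s$}. Its weighting by one minus the leverage is familiar from the removal arguments of Avron and Boutsidis (2013).

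\begin{lemma}\label{lem:back}
If $|S|>s$, some $j\in S$ satisfies $f(S)-f(S-j)\le\I(S)/(|S|-s)$.
\end{lemma}

\begin{proof}
Let $X$ and $Z$ be formed by placing the $X_j$ and the $Z_j$, $j\in S$, side by side. Put
\[
R=I-Z^TM_{22}^{-1}Z,\qquad R'=I-X^TM^{-1}X,\qquad W=R^{-1/2}R'R^{-1/2}.
\]
Since $M_0\succ0$, (\ref{eq:schur}) gives $0\prec R'\preceq R\preceq I$, so $-\log W\succeq0$. Sylvester's determinant identity gives
\[
\I(S)=\log\frac{|R|}{|R'|}=\tr(-\log W),\qquad f(S)-f(S-j)=\log\frac{|R_{jj}|}{|R'_{jj}|}.
\]
Let $E_j$ be the block of columns of the identity that belongs to unit $j$. The matrix $U_j=R^{1/2}E_jR_{jj}^{-1/2}$ has orthonormal columns. Jensen's inequality, applied to each vector of an eigenbasis of $U_j^TWU_j$, yields
\[
f(S)-f(S-j)=-\log|U_j^TWU_j|\le\tr\{U_jU_j^T(-\log W)\}.
\]
Let $a_j=\lambda_{\min}(R_{jj})>0$. Then $\sum_ja_jU_jU_j^T\preceq R\preceq I$, and so
\[
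\sum_{j\in S}a_j\{f(S)-f(S-j)\}\le\I(S).
\]
As $a_j\ge1-\tr Q_j(S)$, (\ref{eq:df}) gives $\sum_ja_j\ge|S|-s$.
\end{proof}

A \emph{forward step} for a set function adds the unit that increases it most. A \emph{backward step} deletes the unit that decreases it least. Here and below, we stop adding units if the pool is exhausted. This does no harm, because the whole pool is at least as good as any batch.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 1} (for a budget $m>s$)

{\bf Step 1:} Anchor. Compute $H$ by Lemma \ref{lem:anchor} with $h=\lceil\sqrt{ns}\,\rceil$.

{\bf Step 2:} Forward. Starting from $H$, take $n+h$ forward steps for $f$.

{\bf Step 3:} Backward. Take backward steps for $f$, which may delete units of $H$, until at most $m$ units remain.
}}
\end{center}

\begin{theorem}\label{thm:gain}
Let $M_0\succ0$ and $m>s$. Algorithm 1 runs in polynomial time and returns $S$ with $|S|\le m$ and
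\[
\I(S)\ge\Big(1-\frac1e\Big)\min\Big\{1,\ \frac{m-s}{n+2\lceil\sqrt{ns}\,\rceil}\Big\}\,\I(S^*).
\]
For $m=n>s$, the ratio is at least $0.21(1-s/n)$ and at least $1-1/e-O(\sqrt{s/n})$.
\end{theorem}

\begin{proof}
Let $S\supseteq H$ and $\Delta(S)>0$. By (\ref{eq:up1}), some $i\in S^*\setminus S$ has $\log|I+P_i|\ge\Delta(S)/n$. By (\ref{eq:gain}), a forward step then gains at least $\Delta(S)/\{n(1+\ell)\}$. Since $n(1+\ell)\le n+h$ and $\Delta(H)\le\I(S^*)$, Step 2 ends with
\[
\I(S)\ge(1-1/e)\I(S^*),\qquad |S|\le s+n+2h.
\]
By Lemma \ref{lem:back}, the quotient $\I(S)/(|S|-s)$ does not decrease in Step 3. This proves the first claim. The others follow from $h\le n$ for $s<n$, from $(1-1/e)/3>0.21$, and from $h\le2\sqrt{ns}$.
\end{proof}

\section{The $\Phi_p$ optimality with extra labels}\label{sec:phi}

\subsection{The case $p=0$}

Forward steps reduce $\Delta$ geometrically, but the number needed to reach $\Delta\le0$ depends on the magnitudes of the data. We remove this dependence with two lemmas. The first brings $\Delta$ down from an arbitrary initial value, and the second closes the last gap exactly. Put
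\[
\rho=\max\{e,\min(r,k/n)\},\qquad b=\log\rho+\log\log\rho+11 .
\]
The first lemma concerns only the submodular function $F$. A weak continuous design serves in it as a temporary prior, much as the capped costs do in Young (2025). The use of two neighbouring prices follows the Lagrangian method of Jain and Vazirani (2001).

\begin{lemma}\label{lem:boost}
Given a batch $H$, one can find in polynomial time $S\supseteq H$ with $|S\setminus H|\le nb$ and $F(S)\ge F(H\cup S^*)-3n$.
\end{lemma}

\begin{proof}
Write $F^*=F(H\cup S^*)$ and $t=\lceil n\log(\rho\log\rho)\rceil\le2n\log\rho$. For $j=1,2,\dots$, put $\mu_j=j\log2$ and build a batch $S_j$ in three stages.

First, maximize the concave function $\log|M(H)+\sum_{i\notin H}y_iM_i|$, to within an additive error of one, subject to $0\le y_i\le1$ and $\sum y_i\le2^{-j}n$. This takes polynomial time (Gr\"otschel, Lov\'asz and Schrijver, 1988). The weights $2^{-j}$ on $S^*\setminus H$ are feasible, and the matrices of these units sum to a matrix of rank at most $n\rho$. So the value found is at least $F^*-n\rho\mu_j-1$.

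Second, let $G_j$ result from $t$ forward steps for
\[
G\mapsto\log\Big|M(H)+\sum_{i\notin H}y_iM_i+\sum_{i\in G}(1-y_i)M_i\Big|,\qquad G\cap H=\emptyset .
\]
This function is increasing and submodular, and its value at $S^*\setminus H$ is at least $F^*$. Each step thus removes at least a fraction $1/n$ of any remaining gap to $F^*$. The final value is at least $F^*-n\mu_j/\log\rho-1$.

Third, round the weights outside $H\cup G_j$ one at a time. Let $\psi(x)$ be the determinant when unit $i$ has weight $x$ and all other weights have their current values. It is a polynomial with nonnegative coefficients, hence convex on $[0,1]$, and
\[
\psi(y_i)\le(1-y_i)\psi(0)+y_i\psi(1)\le(1+2^jy_i)\max\{\psi(0),2^{-j}\psi(1)\}.
\]
Give unit $i$ the weight, $0$ or $1$, that attains this maximum. Let $T_j$ be the set rounded up and $S_j=H\cup G_j\cup T_j$. Since $\sum_i\log(1+2^jy_i)\le n$,
\begin{equation}\label{eq:price}
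F(S_j)\ge F^*-2n+\mu_j\big(|T_j|-n/\log\rho\big).
\end{equation}

Stop at the first $j$ with $|T_j|\le2n$. By (\ref{eq:price}), this $j$ is $O(B)$. If $j=1$, return $S_1$, which satisfies the claim by (\ref{eq:price}). Otherwise take $8n$ forward steps for $F$ from $S_j$. While the current value is below $F^*-2n$, adding all of $S_{j-1}$ would gain at least $\mu_{j-1}(|T_{j-1}|-n)$. By submodularity and $|T_{j-1}|>2n$, one step then gains at least
\[
\mu_{j-1}\frac{|T_{j-1}|-n}{t+|T_{j-1}|}\ge\frac{\mu_{j-1}\,n}{t+2n}\ge\frac{\mu_j}{8\log\rho}.
\]
The initial shortfall from $F^*-2n$ is at most $n\mu_j/\log\rho$, so $8n$ steps remove it. In all, at most $t+10n\le nb$ units are added to $H$.
\end{proof}

The second lemma analyses the exchange algorithm that trades the smallest leverage in the batch for the largest one outside. Replacement steps are known to give a size independent of the accuracy in well conditioned sparse optimization (Axiotis and Sviridenko, 2020). Here a bound on the leverages plays the role of the condition number.

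\begin{lemma}\label{lem:exch}
Let $\Lambda\ge1$ and suppose that $M_i\preceq(\Lambda-1)M(S_0)$ for all $i\notin S_0$. One can find in polynomial time $S\supseteq S_0$ with $|S\setminus S_0|\le n+\lceil8n\Lambda^2\rceil$ and $\Delta(S)\le0$.
\end{lemma}

\begin{proof}
Let $t=n+\lceil8n\Lambda^2\rceil$. If at most $t$ units lie outside $S_0$, take them all. Otherwise let $S=S_0\cup T$ for any $t$ further units $T$, and write $\phi_l=\tr P_l(S)$. Let $i$ maximize $\phi_i$ outside $S$, let $j$ minimize $\phi_j$ in $T$, and put $S'=S+i-j$. We claim that
\begin{equation}\label{eq:swap}
f(S')-f(S)\ge\phi_i/(2\Lambda)-2\Lambda\phi_j .
\end{equation}

Write $M=M(S)$, $A_l=M^{-1/2}M_lM^{-1/2}$, $W=(I-A_j)^{-1}$ and $E=W-I=WA_j$. Since $S-j\supseteq S_0$, both $A_i$ and $A_j$ are $\preceq(\Lambda-1)W^{-1}$. The matrices $W$, $E$ and $A_j$ commute, so $E\preceq(\Lambda-1)I$ and $E\preceq\Lambda A_j$. Also
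\[
EA_iE\preceq(\Lambda-1)EW^{-1}E\preceq\Lambda^2A_j,\qquad
A_i=(W-E)A_i(W-E)\preceq2WA_iW+2EA_iE .
\]
Apply $(1+x)^{-1}\le1-x/\Lambda$, valid on $[0,\Lambda-1]$, to $W^{1/2}A_iW^{1/2}$. Together with the last display, this gives
\begin{equation}\label{eq:op}
(I+A_i-A_j)^{-1}\preceq W-\Lambda^{-1}WA_iW\preceq I-A_i/(2\Lambda)+2\Lambda A_j .
\end{equation}
Let $Y=M^{-1/2}\diag(C(S),0)M^{-1/2}\succeq0$, so that $\tr(YA_l)=\phi_l$. From $\log x\le x-1$,
\[
f(S')-f(S)\ge\tr[C(S)\{\Sigma_g(S)-\Sigma_g(S')\}]=\tr[Y\{I-(I+A_i-A_j)^{-1}\}].
\]
Now (\ref{eq:op}) gives (\ref{eq:swap}).

Suppose that $\Delta(S)>0$. Applying (\ref{eq:up2}) to the batch $S_0\cup S^*$ gives
\[
0<\Delta(S)\le n\phi_i-(t-n)\phi_j .
\]
Thus $\phi_i\ge\Delta(S)/n$ and $\phi_j\le\phi_i/(8\Lambda^2)$. By (\ref{eq:swap}), the exchange gains at least $\Delta(S)/(4n\Lambda)$. A positive value of $\Delta$ lies in $[e^{-B},4B]$. Hence one of the first $O(n\Lambda B)$ iterates has $\Delta\le0$, and we return the best of them.
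\end{proof}

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 2}

{\bf Step 1:} Anchor. Compute $H$ by Lemma \ref{lem:anchor} with $h=\lceil s^{2/3}n^{1/3}\rceil$. Put $\lambda=\log(1+\ell)$.

{\bf Step 2:} Enlarge. Apply Lemma \ref{lem:boost} to $H$.

{\bf Step 3:} Forward. Take $\lceil n\log b\rceil$ forward steps for $f$. Then take up to $\lceil2n(1+2\lambda)\rceil$ more, as long as each gains at least $\log2$. If all of these are taken, return the batch.

{\bf Step 4:} Exchange. Otherwise apply Lemma \ref{lem:exch} with $\Lambda=2(1+\ell)$.
}}
\end{center}

\begin{theorem}\label{thm:D}
Let $M_0\succ0$. Algorithm 2 runs in polynomial time and returns $S$ with $\Eff_0(S)\ge1$ and
\[
|S|\le s+n\log\rho+2n\log\log\rho+100\,(n+s^{2/3}n^{1/3}).
\]
\end{theorem}

\begin{proof}
Each unit added to a superset of $H$ raises $F_2$ by at most $\lambda$. Also $f(S^*)\le f(H\cup S^*)\le F(H\cup S^*)-F_2(H)$. Hence Step 2 ends with
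\[
\Delta\le3n+\lambda nb\le nb(1+\lambda).
\]
By (\ref{eq:up1}) and the second bound in (\ref{eq:gain}), a forward step gains at least $\Delta/n-\lambda$. So it removes at least a fraction $1/n$ of any excess of $\Delta$ over $n\lambda$. After $\lceil n\log b\rceil$ steps we have $\Delta\le n(1+2\lambda)$.

If all the further steps are taken, then $\Delta\le0$, because $2\log2>1$. Otherwise we reach a batch $S_0$ at which every $i\notin S_0$ has
\[
|I+X_i^TM(S_0)^{-1}X_i|<2\,|I+Q_i(S_0)|\le\Lambda .
\]
This implies $M_i\preceq(\Lambda-1)M(S_0)$, and Lemma \ref{lem:exch} gives $\Delta\le0$.

For the size, put $u=s^{2/3}n^{1/3}$ and note that $n\ell^2\le u$, $\lambda\le\ell$ and $b\le13\log\rho$. Step 1 uses at most $s+u+1$ units and Step 2 at most $nb$. Step 3 uses at most $n\log\log\rho+7n+2u+2$, and Step 4 at most $65n+64u+1$. The sum is within the stated bound.
\end{proof}

Theorem \ref{thm:D} extends to singular $M_0$, including $M_0=0$. Define $C(S)$ as the limit, as $\eta\downarrow0$, of the Schur complement $C_\eta(S)$ of $M(S)+\eta I$. Scale the data to integers and let $D=|I+M(\{1,\dots,N\})|$. Then $|C_\eta(S)|$ is a ratio of two polynomials in $\eta$, each with nonnegative integer coefficients summing to at most $D$. Hence $0\le|C_\eta(S)|-|C(S)|\le\eta D$ for $\eta\le1$, and distinct values of $|C(S)|$ differ by at least $D^{-2}$. It suffices to run the algorithm with $M_0+\eta I$ for $\eta=D^{-3}/2$.

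\subsection{The case $p>0$}

For the other criteria we round the continuous design in the Loewner order. Section \ref{sec:lower} shows that nothing substantially better is possible. The proof is the lower barrier argument of Batson, Spielman and Srivastava (2012), modified to avoid repeated units. Compared with the $O(n+k)$ bound of Lau and Zhou (2022a), we need arbitrary rank and the coefficient one in front of $k$.

\begin{theorem}\label{thm:p}
Given rational $w\in[0,1]^N$ with $\sum w_i\le n$, one can find in polynomial time a batch $S$ with
\[
\sum_{i\in S}M_i\succeq\sum_{i=1}^Nw_iM_i,\qquad |S|\le k+21\,(n+k^{2/3}n^{1/3}).
\]
Consequently, if $M_0\succ0$ and $p$ is a fixed positive rational or $\infty$, a batch of this size with $\Eff_p(S)\ge1-\eta$ can be found in time polynomial in the input length and $\log(1/\eta)$.
\end{theorem}

\begin{proof}
Let $\epsilon=1/\lceil(k/n)^{1/3}\rceil$. Take the at most $4n/\epsilon^2$ units with $w_i>\epsilon^2/4$, and discard those with $w_i=0$. For the analysis, restrict the remaining matrices to the range of their weighted sum, and normalize this sum to the identity. The dimension is at most $k$, and all traces below are rational in the original data.

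We maintain a set $T$, its sum $A=\sum_{i\in T}M_i$, and a level $l$ such that
\[
A\succ lI,\qquad a:=\tr(A-lI)^{-1}\le\epsilon k .
\]
Initially $T=\emptyset$ and $l=-1/\epsilon$. We show that $l$ can be raised to $l'=l+\delta\le1$ at the cost of at most one unit, whenever $0<\delta\le(1-\epsilon/2)/(n+\epsilon k)$.

Since $\delta<1/(\epsilon k)$, we have $A\succ l'I$. Put $W=(A-l'I)^{-1}$, $a'=\tr W$ and $\Gamma=\tr W^2$. If $a'\le\epsilon k$, no unit is needed. Otherwise $\Gamma\ge a'^2/k\ge\epsilon a'$, and the units already used satisfy
\[
\sum_{i\in T}w_i\tr(W^2M_i)\le\frac{\epsilon^2}{4}\tr(W^2A)=\frac{\epsilon^2}{4}(a'+l'\Gamma)\le\frac{\epsilon}{2}\Gamma .
\]
Averaging with the weights $w_i$, we find an unused unit with
\begin{equation}\label{eq:bar}
\frac{\tr(W^2M_i)}{1+\tr(WM_i)}\ge\frac{(1-\epsilon/2)\Gamma}{n+a'}\ge\delta\Gamma\,\frac{n+\epsilon k}{n+a'}\ge\delta\Gamma\,\frac{a}{a'} .
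\end{equation}
Let $x$ run over the eigenvalues of $A-lI$. By the Cauchy--Schwarz inequality,
\[
(a'-a)^2=\Big(\sum\frac{\delta}{x(x-\delta)}\Big)^2\le a\sum\frac{\delta^2}{x(x-\delta)^2}=a\{\delta\Gamma-(a'-a)\}.
\]
Thus $\delta\Gamma a/a'\ge a'-a$. By the Woodbury identity, adding unit $i$ lowers $\tr W$ by at least the left side of (\ref{eq:bar}). This restores the invariant.

The level $l=1$ is reached within $(1+\epsilon)^2(k+n/\epsilon)+1$ steps. The total size is at most $(1+3\epsilon)k+9n/\epsilon^2$, which is within the stated bound.

For the last claim, $\Phi_p(\Sigma_g)$ is convex in $w$ and decreasing in the information matrix (Pukelsheim, 1993). Its minimum over the feasible $w$ is at most its value at $S^*$. The ellipsoid method finds this minimum to relative accuracy $\eta$ in the stated time.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We use three known results.
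\begin{enumerate}
\item[(H1)] \emph{Label cover} (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\gamma>0$ there is a finite label set for which the following is NP-hard. We are given a simple bipartite graph with equal right degrees and a map $\pi_e$ on the labels for each edge. Labels $a_u,b_v$ satisfy $e=(u,v)$ if $\pi_e(a_u)=b_v$. Distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can.
\item[(H2)] \emph{Set cover} (Trevisan, 2001, from the reduction of Feige, 1998). There is a constant $c_1$ such that the following is NP-hard for every large $r$. Given sets of size at most $r$ and an integer $t$, distinguish whether $t$ sets suffice to cover the ground set or more than $(\log r-c_1\log\log r)t$ are needed.
\item[(H3)] \emph{Maximum coverage} (Feige, 1998). Approximating the largest union of $n$ sets from a given family within a constant ratio above $1-1/e$ is NP-hard.
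\end{enumerate}

Consider integer matrices $X_i$, and let $X_S$ and $Z_S$ collect the $X_i$ and the $Z_i$ for $i\in S$. The number of independent target contrasts estimable from $S$ without a prior is
\[
\nu(S)=\rank X_S-\rank Z_S\le q .
\]
Take $M_0=I$ and $M_i=LX_iX_i^T$ for a large integer $L$, and put $D=|I+\sum_{i=1}^NX_iX_i^T|$. Then $|M(S)|$ and $|M_{22}(S)|$ are polynomials in $L$ of degrees $\rank X_S$ and $\rank Z_S$. Their coefficients are nonnegative integers summing to at most $D$. Hence
\begin{equation}\label{eq:rank}
L^{\nu(S)}/D\le|C(S)|=e^{\I(S)}\le D\,L^{\nu(S)} .
\end{equation}
It is therefore enough to prove hardness for $\nu$. The next lemma says that the first $s$ labels may yield almost nothing, although a hidden batch yields almost one contrast per label.

\begin{lemma}\label{lem:gadget}
Fix a rational $\sigma\ge0$ and constants $c\ge1$ and $0<\epsilon<1$. For rank one instances with $s=\sigma n$ and $(1-\epsilon)n\le q\le n$, it is NP-hard to distinguish the following cases.

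Yes: $\nu(S)=q$ for some $S$ of size $n$.

No: $\nu(S)\le\epsilon n+\max(|S|-s,0)$ whenever $|S|\le cn$.
\end{lemma}

\begin{proof}
Write $X_i=(x_i^T,z_i^T)^T$, so that $\nu(S)$ is the dimension of
\[
\Big\{\sum_{i\in S}\alpha_ix_i:\ \sum_{i\in S}\alpha_iz_i=0\Big\}.
\]
We first allow any number of nuisance parameters, and then compress them to $s$.

\emph{Construction.} Choose $K\ge2$ such that $2/(K+1)\le\epsilon$ and $\sigma(K+1)$ is an integer. Take an instance of (H1), with $\gamma$ fixed below. A \emph{test} is a tuple $\tau=(e_1,\dots,e_K)$ of edges, not necessarily distinct, with a common right endpoint. Let $T$ be the number of tests. The \emph{slot} $(\tau,j)$ belongs to the left endpoint of $e_j$. By symmetry, the number $d_u$ of slots of a left vertex $u$ is a multiple of $K$.

For each $u$ and each label $a$, create a block of $(1+1/K)d_u$ units. Index the first $d_u$ of them by the slots of $u$, and denote their coefficients by $\alpha_{\tau,j,a}$. Let the $z_i$ be the columns of the following homogeneous linear system in $\alpha$.
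\begin{enumerate}
\item[(a)] In each block of $u$, the coefficients are the values at $1,2,\dots$ of a polynomial of degree less than $d_u$. Equivalently, their differences of order $d_u$ vanish.
\item[(b)] For each test $\tau$ and each label $b$, we have $\sum_{j=1}^K\sum_{a:\,\pi_{e_j}(a)=b}\alpha_{\tau,j,a}=0$.
\end{enumerate}
Let the $x_i$ be the columns of the map that sends $\alpha$ to the numbers $\sum_a\alpha_{\tau,j,a}$, for all $\tau$ and $j<K$. Thus $q=(K-1)T$. Put $n=(K+1)T$.

\emph{Satisfiable instances.} Select the blocks of a satisfying labeling, which contain $n$ units. Condition (a) leaves their slot coefficients free. Condition (b) asks only that the $K$ coefficients of each test sum to zero. Hence $\nu=q$.

\emph{Instances far from satisfiable.} Let $|S|\le cn$, and let $\alpha$ be a solution supported on $S$. Call $a$ \emph{active} at $u$ if $S$ contains more than $d_u/K$ units of its block. In any other block the polynomial has at least $d_u$ zeros, so $\alpha$ vanishes there.

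Call a test \emph{linked} if two of its slots have active labels with the same image under their edge maps. In an unlinked test, each equation (b) involves the active labels of at most one slot. Summing over $b$ for a fixed slot gives $\sum_a\alpha_{\tau,j,a}=0$. Thus $\nu(S)$ is at most $K-1$ times the number of linked tests.

If $u$ has $\kappa_u$ active labels, then $\sum_ud_u\kappa_u\le K|S|\le cK(K+1)T$. Put $\Lambda=2cK(K+1)/\epsilon$. At most $\epsilon T/2$ tests have a slot with more than $\Lambda$ active labels. Label each $u$ independently by a uniformly chosen active label, or arbitrarily if there is none. Every other linked test then has two slots with equal images with probability at least $\Lambda^{-2}$. This also holds if the two slots belong to the same vertex, for then they have the same edge.

On the other hand, fix any labeling of the left vertices, and let $\omega_{v,b}$ be the fraction of edges at $v$ with image $b$. Two given slots of a random test have equal images with probability
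\[
\mathop{\rm avg}_v\sum_b\omega_{v,b}^2\le\mathop{\rm avg}_v\max_b\omega_{v,b}\le\gamma .
\]
So the fraction of linked tests is at most $\epsilon/2+K^2\Lambda^2\gamma$. With $\gamma=\epsilon/(2K^2\Lambda^2)$, we obtain $\nu(S)\le\epsilon n$.

\emph{Compression.} We use the rank preserving map of Gabizon and Raz (2008); see also Lokshtanov et al.\ (2018). Suppose that $z_i\in\Z^d$ has entries bounded by $A$ in absolute value, and regard it as the polynomial $z_i(\xi)=\sum_lz_{il}\xi^l$. Replace $z_i$ by
\[
\tilde z_i=(z_i(\xi),z_i(\xi^2),\dots,z_i(\xi^s))^T,\qquad \xi=s!\,(dA)^s+1 .
\]
These integers have polynomial length.

For $t\le s$ linearly independent vectors $z_{i_1},\dots,z_{i_t}$, the determinant of $(z_{i_a}(\xi^j))_{j,a\le t}$ is a nonzero polynomial in $\xi$. Indeed, column operations make the degrees of the $t$ polynomials strictly increasing, and the diagonal term is then the only one of maximal degree. The coefficients of this determinant are integers whose absolute values sum to at most $s!\,(dA)^s$. So the chosen $\xi$ is not a root.

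Hence $\rank\tilde Z_S=\min(\rank Z_S,s)$ for every $S$. The kernel of $\tilde Z_S$ contains that of $Z_S$, and its dimension is larger by at most $\max(|S|-s,0)$. Thus $\nu(S)$ does not decrease, and it increases by at most this amount.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_2$ and $r_0$ with the following property. Assume P$\,\neq\,$NP, and fix a rational $\sigma\ge0$ and a constant $\eta>0$. No polynomial time algorithm achieves any of the following on all the indicated instances with $M_0\succ0$.

$(i)$ $|S|\le n$ and $\I(S)\ge\{\max(1-\sigma,0)+\eta\}\I(S^*)$, when $s\le\sigma n$ and $r=1$. For unrestricted rank, the ratio $1-1/e+\eta$ is also impossible.

$(ii)$ $|S|\le(\sigma+\log r-c_2\log\log r)n$ and $\Eff_0(S)\ge\eta$, when $s\le\sigma n$ and $r\ge r_0$ is fixed. For $r=1$, the same holds with $|S|\le\sigma n$.

$(iii)$ $|S|\le\sigma n$ and $\Eff_p(S)\ge\eta$, when $0<p\le\infty$ is fixed, $g(\theta)=\theta$, $r=1$ and $k\le(\sigma+1)n$.
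\end{theorem}

\begin{proof}
In each part, the required $L$ has polynomial length.

$(i)$ Apply Lemma \ref{lem:gadget} with $c=1$ and take $L\ge(2D)^{2/\epsilon}$. By (\ref{eq:rank}), a ratio $\alpha\le1$ yields $\nu(S)\ge\alpha q-\epsilon\ge(\alpha-2\epsilon)n$ in the Yes case. In the No case, $\nu(S)\le\{\epsilon+\max(1-\sigma,0)\}n$. For $\epsilon<\eta/3$, computing $\nu(S)$ distinguishes the cases.

For the second claim, let $X_i$ consist of the coordinate vectors of the elements of the $i$th set in (H3), and let $s=0$. Then $\nu(S)$ is the size of the union, and (\ref{eq:rank}) transfers the hardness.

$(ii)$ If some batch of size $n$ has $\nu=q$, then (\ref{eq:rank}) shows that every $S$ with $\nu(S)<q$ has $\Eff_0(S)\le(D^2/L)^{1/q}$. This is less than $\eta$ for large $L$. So the algorithm must return a batch with $\nu(S)=q$. In the No case of Lemma \ref{lem:gadget}, with $\epsilon=1/3$ and $c\ge\sigma$, such a batch has more than $s$ units. This settles $r=1$.

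For large $r$, put $J=\lceil\log r\rceil$. Reduce one satisfiability instance to both of the following: an instance of (H2) with threshold $t$, encoded as in $(i)$; and an instance of Lemma \ref{lem:gadget} with batch size $n_0$, $\sigma Jn_0$ nuisance parameters, $\epsilon=1/3$ and $c\ge\sigma J$. Take the direct sum of $(J-1)n_0$ copies of the first and $t$ copies of the second. Put $n=Jtn_0$, so that $s=\sigma n$.

In the Yes case, $n$ units suffice for $\nu=q$. In the No case, $\nu(S)=q$ forces every summand to reach its full target dimension, so that
\[
|S|>\sigma n+(1-1/J)(\log r-c_1\log\log r)n\ge(\sigma+\log r-c_1\log\log r-1)n .
\]

$(iii)$ Use Lemma \ref{lem:gadget} with $\epsilon=1/3$ and $c\ge\sigma$, and keep the notation $q$, $s$, $C$ and $\nu$ of that instance. Multiply $M_0$ and all $M_i$ on both sides by $\diag(I_q,LI_s)$, and declare all $k=q+s$ parameters to be of interest. The new covariance matrix $\Sigma(S)$ has leading block $C(S)^{-1}$, and its other diagonal block is $\preceq L^{-2}I$.

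Note that $C(S)\preceq LD\,I$. If $\nu(S)=q$, then (\ref{eq:rank}) gives $\lambda_{\min}(C(S))\ge L/D^q$, and hence
\[
\Phi_p(\Sigma(S))\le\tr\Sigma(S)\le kD^q/L .
\]
If $\nu(S)<q$, then
\[
\Phi_p(\Sigma(S))\ge k^{-1/p}\lambda_{\max}(\Sigma(S))\ge k^{-1/p}|C(S)|^{-1/q}\ge k^{-1/p}(L/D)^{1/q}/L .
\]
For large $L$, efficiency $\eta$ in the Yes case again forces $\nu(S)=q$. In the No case this is impossible with $\sigma n$ units.
\end{proof}

Combining Theorems \ref{thm:gain}--\ref{thm:lower}, and using $\log\rho\le1+\log r$, we obtain the answers to the two questions of the introduction.

\begin{corol}\label{cor}
Assume P$\,\neq\,$NP, and consider polynomial time algorithms for instances with $M_0\succ0$. Let $\sigma\ge0$ be rational.

$(i)$ For $s\le\sigma n$ and unrestricted rank, the supremum $\alpha(\sigma)$ of the ratios for $\I$ achievable with $n$ labels is zero if $\sigma\ge1$. Otherwise
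\[
0.21(1-\sigma)\le\alpha(\sigma)\le\min(1-\sigma,\,1-1/e),
\]
and $\alpha(\sigma)\to1-1/e$ as $\sigma\to0$.

$(ii)$ For $s\le\sigma n$ and rank at most $r$, the infimum of the $\beta$ for which $\beta n$ labels guarantee $\Eff_0\ge1$ is $(1+o(1))(\sigma+\log r)$ as $\sigma+\log r\to\infty$.

$(iii)$ Fix a rational $p>0$ or $p=\infty$, and $0<\eta<1$. For $k\le\sigma n$, the infimum of the $\beta$ for which $\beta n$ labels guarantee $\Eff_p\ge\eta$ is $(1+o(1))\sigma$ as $\sigma\to\infty$. This remains true if $g(\theta)=\theta$.
\end{corol}

Thus, when all parameters are of interest and $k/n$ is large, the budget factor is at most about $\log(k/n)$ for $p=0$, but about $k/n$ for $p>0$. We have not determined the exact value of $\alpha(\sigma)$ for $0<\sigma<1$, nor the second order terms in $(ii)$ and $(iii)$. The hard instances are very badly conditioned, so the lower bounds do not describe typical data.

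\section{Examples}\label{sec:example}

\subsection{A single nuisance parameter}

Let $k=2$, $q=1$, $M_0=I$ and $M_i=v_iv_i^T$, and let $L$ be large. First take a pool consisting of $(L,L^2)$, $(L,-L^2)$ and $m$ copies of $(2/L,0)$. As long as only copies have been chosen, another copy raises $C$ by $4/L^2$, whereas a long vector raises it by $L^2/(1+L^4)<1/L^2$. Sequential selection therefore spends $m$ labels for a gain of at most $4m/L^2$. The two long vectors together give $\log(1+2L^2)$. So no budget gives the sequential method a positive guarantee.

Next take $n\ge2$ copies of $(1,L)$ and one vector $(0,L^2)$. A continuous design with weight $x\in[0,1]$ on the last vector and total weight $n-x$ on the copies has
\[
C=1+(n-x)\,\frac{1+xL^4}{1+xL^4+(n-x)L^2}\le1+n-x .
\]
The choice $x=1/L$ gives $C\to1+n$ as $L\to\infty$, so the optimal $x$ tends to zero. The $n$ heaviest units are then the copies, and their gain tends to zero. The batch with $x=1$ has gain tending to $\log n$. In both pools, Theorem \ref{thm:gain} gives a positive guarantee that does not depend on $L$.

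\subsection{Ordinal responses and correlated errors}

In the cumulative link model with $J$ categories considered by Zheng, Tian and Wang (2023), the slopes are of interest and the thresholds are not. Here $s=J-1$ and $r\le J-1$. Given positive definite first stage information, Algorithm 1 obtains a fraction $1-1/e-O(\sqrt{J/n})$ of the optimal gain about the slopes when $n\ge J$. This holds however many regressors the model has, in particular when they outnumber the labels.

Finally, let $y_i=x_i^T\beta+z_i^Tu+e_i$, where $\beta$ and $u\in\R^s$ have independent nondegenerate Gaussian priors and the $e_i$ are independent Gaussian errors. This is regression with an error covariance that is diagonal plus rank at most $s$. Since $r=1$, Algorithm 2 matches the D-optimal batch for $\beta$ with $s+O(n+s^{2/3}n^{1/3})$ labels, whatever the dimension of $\beta$.

The proofs of Theorems \ref{thm:gain} and \ref{thm:D} use $s$ only as an upper bound for the left side of (\ref{eq:df}), which increases with $S$. Hence $s$ may be replaced by the value of that expression at the whole pool, rounded up. For a smooth random field $z_i^Tu$, this effective number of nuisance parameters can be far below the dimension of $u$.

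\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Math. Program.} 186.

Amaldi, E. and Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoret. Comput. Sci.} 209.

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} 54.

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45.

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34.

Axiotis, K. and Sviridenko, M. (2020). Sparse convex optimization via adaptively regularized hard thresholding. \emph{ICML}.

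Bansal, N. and Xu, Y. (2026). Hardness of A/E-design under partition constraints. arXiv:2608.05468.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. \emph{NeurIPS}.

Chamon, L. F. O. and Ribeiro, A. (2017). Approximate supermodularity bounds for experimental design. \emph{NeurIPS}.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}.

Derezi\'nski, M., Liang, F. and Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. \emph{AISTATS}.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45.

Gabizon, A. and Raz, R. (2008). Deterministic extractors for affine sources over large fields. \emph{Combinatorica} 28.

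Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Jagalur-Mohan, J. and Marzouk, Y. (2021). Batch greedy maximization of non-submodular functions: guarantees and applications to experimental design. \emph{J. Mach. Learn. Res.} 22.

Jain, K. and Vazirani, V. V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM} 48.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.} 2.

Lau, L. C., Wang, R. and Zhou, H. (2025). Experimental design using interlacing polynomials. \emph{SOSA}.

Lau, L. C. and Zhou, H. (2022a). A spectral approach to network design. \emph{SIAM J. Comput.} 51.

Lau, L. C. and Zhou, H. (2022b). A local search framework for experimental design. \emph{SIAM J. Comput.} 51.

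Lokshtanov, D., Misra, P., Panolan, F. and Saurabh, S. (2018). Deterministic truncation of linear matroids. \emph{ACM Trans. Algorithms} 14.

Madan, V., Singh, M., Tantipongpipat, U. and Xie, W. (2019). Combinatorial algorithms for optimal design. \emph{COLT}.

Nemhauser, G. L., Wolsey, L. A. and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.} 14.

Nikolov, A., Singh, M. and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. \emph{SODA}.

Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley.

Raz, R. (1998). A parallel repetition theorem. \emph{SIAM J. Comput.} 27.

Sagnol, G. (2013). Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs. \emph{Discrete Appl. Math.} 161.

Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}.

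Tzoumas, V., Jadbabaie, A. and Pappas, G. J. (2016). Sensor placement for optimal Kalman filtering: fundamental limits, submodularity, and algorithms. \emph{American Control Conference}.

Wolsey, L. A. (1982). An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica} 2.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

Young, N. E. (2025). An improved approximation algorithm for $k$-median. arXiv:2511.12230.

Zheng, W., Tian, T. and Wang, X. (2023). Batch mode active learning for efficient parameter estimation. arXiv:2304.02741.
}

\end{document}
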